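\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\pmax}{P_{\max}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\dist}{\mathrm{dist}}

\title{Smoothed Analysis of 3-Objective Pareto Optimization\\ for Problems with Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The runtime bounds for GSEMO on the 3-objective formulation of chance constrained problems contain the maximum population size as an unknown, possibly exponential, factor. In this paper, we remove this factor by smoothed analysis. We consider $n$ items with independent Normally distributed weights whose expected values are drawn independently from normalized densities bounded by $\phi$. We show that GSEMO solves the problem with a cardinality constraint, for all constraint values and all confidence levels $\alpha\geq 1/2$, in expected time $n^{O(\log(n\phi))}$. This holds for every initial population, including the usual random solution. The reason is that standard bit mutation makes large populations shrink. For $\phi=n^{13}$ and a worst-case initial population, which has superpolynomial size, we prove a matching lower bound of $n^{\Omega(\log n)}$. Furthermore, we show that an adversarial initial population of polynomial size can grow and force superpolynomial runtime, although the Pareto front has polynomial expected size. With 1-bit flips only, such a population can grow to size $2^{n^{\Omega(1)}}$ and never shrink below it again.
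\end{abstract}

\section{Introduction}

Pareto optimization treats the constraint of a problem as a further objective and applies an evolutionary multi-objective algorithm to the result. It comes with performance guarantees for many covering and subset selection problems~\cite{FHHNW10,QYZ15}. Most of these concern the algorithm GSEMO, which stores all non-dominated trade-offs found so far and picks its parents uniformly. Runtime bounds for GSEMO therefore tend to contain the maximum population size $\pmax$ as a factor. This is harmless if the objectives take few values, but large Pareto fronts can make the algorithm inefficient~\cite{HN08}.

Chance constrained problems~\cite{CC59} are a case in point, as expected values and variances are real numbers. Neumann and Witt~\cite{NW22} introduced a bi-objective formulation for Normally distributed weights. They later added the cardinality constraint as a third objective~\cite{NW23} and showed that GSEMO, as well as its 1-bit variant SEMO, then solves the problem for all constraint values and confidence levels in expected time $O(\pmax n^2)$. Their experiments on dominating sets identify the population size as the limit of the approach. They also found that GSEMO mostly has smaller populations than SEMO, and suggested that standard bit mutation often creates offspring which dominate part of the population. The known remedies change the algorithm. Convex GSEMO~\cite{NW22} uses convex hulls for selection and runs in expected polynomial time. Sliding window selection~\cite{NW24} replaces $\pmax$ by the number of solutions per constraint value, which is again unknown.

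Smoothed analysis~\cite{ST04} is the standard explanation of why Pareto fronts are small in practice, and it has been applied to ant colony optimization~\cite{KNRW12}. If the coefficients of linear objectives are slightly perturbed, then the front has polynomial expected size~\cite{BV04,BRV07,RT09,BR15}. However, these results require a set of solutions that is fixed independently of the perturbation. The population of GSEMO is the front of the solutions \emph{visited} so far, and these depend on the perturbation. R\"oglin~\cite{Roeglin20} points out the same obstacle for the bicriteria version of Dijkstra's algorithm. To our knowledge, no smoothed analysis of the population of GSEMO has been given.

We carry out such an analysis for the unmodified algorithm. The expected weights have normalized densities bounded by $\phi$, and the variances are arbitrary. Our first contribution is an upper bound. If the third objective is linear with integer coefficients of at most $p$, then large populations shrink geometrically towards an expected size of $n^{O(\log(n\phi p))}$ (Theorem~\ref{thm:population}). For the cardinality constraint this gives an expected runtime of $n^{O(\log(n\phi))}$ from every initial population (Theorem~\ref{thm:runtime}). The proof turns the explanation suggested in~\cite{NW23} into a drift argument. By the Sauer--Shelah lemma, only quasi-polynomially many solutions cannot be improved by flipping logarithmically many bits. In a larger population, one such improvement typically removes many members at once.

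Afterwards, we prove lower bounds for $\phi=n^{13}$. As is customary in the smoothed analysis of local search~\cite{ER17}, an adversary chooses the starting point after the perturbation. With arbitrary initial populations, the smoothed runtime of GSEMO is exactly $n^{\Theta(\log n)}$ (Theorem~\ref{thm:tight}). Even an initial population of polynomial size can grow far beyond the size of the Pareto front and force $n^{(\log n)^{1/8}}$ iterations (Theorem~\ref{thm:growth}). For SEMO, it can grow to size $2^{n^{\Omega(1)}}$ and stay that large (Theorem~\ref{thm:semo}). So although 1-bit flips suffice to construct the optimal solutions, they do not suffice to keep the population small. We do not determine whether the smoothed runtime from a single random solution is polynomial.

The paper is organized as follows. Section~\ref{sec:prelim} states the problems and the perturbation model, and Section~\ref{sec:3D} the formulation and the algorithms. Section~\ref{sec:upper} contains the upper bound and Section~\ref{sec:tight} the matching lower bound. Section~\ref{sec:growth} treats initial populations of polynomial size, and Section~\ref{sec:conclusions} concludes.

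\section{Preliminaries}
\label{sec:prelim}

There are $n\geq 2$ items with independent weights $w_i\sim N(\mu_i,\sigma_i^2)$, where $\mu_i,\sigma_i^2\geq 1$. We identify a solution $x\in\{0,1\}^n$ with its set of items and write $w(x)=\sum_i w_ix_i$, $\mu(x)=\sum_i\mu_ix_i$ and $v(x)=\sum_i\sigma_i^2x_i$. Logarithms have base $2$. For $\alpha\in[1/2,1\mathclose{[}$, the two problems of~\cite{NW23} are
\begin{equation}
\min W\quad\text{subject to}\quad \Pr(w(x)\leq W)\geq\alpha\ \text{ and }\ |x|_1\geq k,
\label{eq:p1}
\end{equation}
where $k\in\{0,\dots,n\}$, and
\begin{equation}
\max c(x)\quad\text{subject to}\quad \Pr(w(x)\leq B)\geq\alpha,
\label{eq:p2}
\end{equation}
where $B\geq 0$. Let $K_\alpha\geq 0$ be the $\alpha$-quantile of the standard Normal distribution. Then $\Pr(w(x)\leq W)\geq\alpha$ holds iff
\[
\hat w(x):=\mu(x)+K_\alpha\sqrt{v(x)}\leq W .
\]
Optimal solutions of~\eqref{eq:p1} have exactly $k$ items. For $c(x)=|x|_1$, a set that contains a minimizer of $\hat w$ for each number of items therefore solves both problems.

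We use the usual perturbation model for Pareto fronts~\cite{BRV07}.

\begin{definition}[$\phi$-perturbed instance]
An instance is $\phi$-perturbed if, for some $U>1$, the $\mu_i$ are independent random variables in $[1,U]$ with densities bounded by $\phi/U$. The variances may be arbitrary fixed numbers, or random and independent of the $\mu_i$.
\end{definition}

For example, an adversary may specify each $\mu_i$ up to a uniform error in an interval of length $U/\phi$. The parameters are drawn once, before the run.

\section{3-Objective Pareto Optimization}
\label{sec:3D}

\subsection{3-Objective Formulation}

The formulation of~\cite{NW23} is $f_{3D}(x)=(\mu(x),v(x),c(x))$. A solution $x$ \emph{dominates} $y$ if $\mu(x)\leq\mu(y)$, $v(x)\leq v(y)$ and $c(x)\geq c(y)$. It does so \emph{strongly} if in addition $f_{3D}(x)\neq f_{3D}(y)$. Two solutions are \emph{incomparable} if neither dominates the other. Unless stated otherwise, $c(x)=|x|_1$.

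For $\mu_i=2^i$ and $\sigma_i^2=2^{n+1}-2^i$, all $2^n$ solutions are Pareto optimal. For $\phi$-perturbed instances the picture is different. Beier, R\"oglin and V\"ocking~\cite{BRV07} show that any fixed subset of $\{0,1\}^n$ has $O(n^2\phi)$ Pareto optima in expectation with respect to one $\phi$-perturbed linear objective and one arbitrary objective. Applied to each value of $|x|_1$, this bounds the expected size of the front of $f_{3D}$ by $O(n^3\phi)$. We use this only for comparison.

\subsection{Algorithms}

Algorithm~\ref{alg:gsemo} shows GSEMO~\cite{Giel03}. SEMO~\cite{LTZ04} is the variant that flips a single uniformly chosen bit. We run both on $f_{3D}$, which gives the algorithms called GSEMO3D and SEMO3D in~\cite{NW23}. Time is the number of iterations, and $P_t$ is the population after $t$ iterations.

The standard choice of $P_0$ is one uniformly random solution. We allow any non-empty set of pairwise incomparable solutions, and it may depend on the realized parameters. The members of $P_t$ then remain pairwise incomparable.

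\begin{algorithm}[t]
$P\leftarrow P_0$\;
\Repeat{$\mathit{stop}$}{
Pick a parent $x\in P$ uniformly at random\;
Obtain $y$ from $x$ by flipping every bit independently with probability $1/n$\;
\If{no member of $P$ strongly dominates $y$}{
Delete all members of $P$ that $y$ dominates, and insert $y$\;
}}
\caption{GSEMO}\label{alg:gsemo}
\end{algorithm}

\section{Upper Bound Based on Multi-Bit Flips}
\label{sec:upper}

We first bound the population size. Here we allow $c(x)=\sum_i p_ix_i$ with fixed integers $0\leq p_i\leq p$, where $p\geq 1$. This includes the chance constrained knapsack problem. We condition on the variances. Dividing all $\mu_i$ by $U$ does not affect dominance. Up to and including the proof of Theorem~\ref{thm:population}, we therefore assume $\mu_i\in[0,1]$ with densities at most $\phi$.

\begin{definition}[Moves]
Let $\ell$ be a positive multiple of $4$ and $\delta=2^{-\ell/4}$. An \emph{$\ell$-move} is a vector $z\in\{-1,0,1\}^n$ with at most $\ell$ non-zero entries such that
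\[
c(z)=0,\qquad v(z)\leq 0,\qquad \mu(z)\leq-\delta .
\]
A solution $x$ is \emph{$\ell$-improvable} if $x+z\in\{0,1\}^n$ for some $\ell$-move $z$. The instance is \emph{$\ell$-rich} if every set of $\ell$ items contains the support of an $\ell$-move.
\end{definition}

Let $\ell_0$ be the smallest multiple of $4$ such that all $\ell\geq\ell_0$ satisfy
\[
2^{\ell/4}\geq\ell(\ell p+1),\qquad 2^{\ell/8}\geq 16n^2\phi,\qquad \ell\geq128\log n .
\]
Then $\ell_0=O(\log(n\phi p))$. The last step of the next proof is a rank argument of the kind used for local search in~\cite{ER17}.

\begin{lemma}
\label{lem:rich}
For each multiple $\ell\geq\ell_0$ of $4$, the instance is $\ell$-rich with probability at least $1-2^{-\ell^2/16}$.
\end{lemma}

\begin{proof}
Fix a set $S$ of $\ell$ items. At least $2^\ell/(\ell p+1)$ of its subsets have the same value of $c$. List them as $y^1,y^2,\dots$ in non-decreasing order of $v$. This list does not depend on the $\mu_i$.

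Assume that $S$ supports no $\ell$-move. For $a<b$, the vector $y^a-y^b$ is then not a move, so
\begin{equation}
\mu(y^b)<\mu(y^a)+\delta .
\label{eq:monotone}
\end{equation}
Cover $[0,\ell]$ by $\ell2^{\ell/4}$ intervals of length $\delta$. One of them contains $\mu(y^j)$ for at least $2^{3\ell/4}/(\ell(\ell p+1))\geq2^{\ell/2}$ indices $j$. Let $a$ be the first and $b$ the last of these indices. By~\eqref{eq:monotone}, every $j$ with $a\leq j\leq b$ satisfies
\[
\mu(y^a)-2\delta\leq\mu(y^b)-\delta<\mu(y^j)<\mu(y^a)+\delta .
\]
Hence there is an index $a$ such that
\begin{equation}
|\mu(y^j-y^a)|\leq2\delta\qquad\text{for all } a\leq j<a+2^{\ell/2}.
\label{eq:block}
\end{equation}

Now fix $a$. An affine subspace of dimension $q$ contains at most $2^q$ points of $\{0,1\}^n$. So we can fix $\ell/2$ linearly independent vectors among the differences in~\eqref{eq:block}. Choose $\ell/2$ coordinates on which they form a non-singular matrix, and condition on the $\mu_i$ of all other coordinates. The matrix is integral, so its determinant has absolute value at least $1$. The $\mu$-values of the chosen vectors therefore have a joint density of at most $\phi^{\ell/2}$, and~\eqref{eq:block} has probability at most $(4\delta\phi)^{\ell/2}$. A union bound over $S$ and $a$ gives the failure probability
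\[
n^\ell\,2^\ell\,(4\delta\phi)^{\ell/2}=\bigl(16n^2\phi\,2^{-\ell/4}\bigr)^{\ell/2}\leq2^{-\ell^2/16}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:localoptima}
In an $\ell$-rich instance, at most $n^\ell$ solutions are not $\ell$-improvable.
\end{lemma}

\begin{proof}
The Sauer--Shelah lemma~\cite{Sauer72,Shelah72} states that if $X\subseteq\{0,1\}^n$ has more than $\sum_{i<\ell}\binom ni$ elements, then there are $\ell$ coordinates on which $X$ shows all $2^\ell$ patterns. Let $X$ be the set of solutions that are not $\ell$-improvable. Any $\ell$ coordinates support a move $z$. No $x\in X$ has $x_i=1$ wherever $z_i=-1$ and $x_i=0$ wherever $z_i=1$. Thus a pattern is missing, and $|X|\leq\sum_{i<\ell}\binom ni\leq n^\ell$.
\end{proof}

Both lemmas concern the instance only. This is why it does not matter that the population depends on the perturbation.

\begin{theorem}
\label{thm:population}
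Consider a $\phi$-perturbed instance with $c(x)=\sum_ip_ix_i$ and $p_i\in\{0,\dots,p\}$. There is a number $L\geq1$, depending only on the realized parameters, with $\E[L^2]=n^{O(\log(n\phi p))}$ and the following property. Conditional on these parameters, GSEMO satisfies
\[
\E[|P_t|]\leq(1-1/L)^t\,|P_0|+2L
\]
for every initial population $P_0$ and every $t\geq0$.
\end{theorem}

\begin{proof}
Let $\ell\geq\ell_0$ be the smallest multiple of $4$ for which the instance is $\ell$-rich. It exists since the condition is void for $\ell>n$. Group the solutions into boxes according to $c(x)$ and $\lceil\mu(x)/\delta\rceil$. There are at most $\nu=(np+1)(n2^{\ell/4}+1)$ boxes. Set $L=8e\nu n^\ell$.

Consider a population of size $N\geq2n^\ell$. Let $N_j$ be the number of its $\ell$-improvable members in box $j$. By Lemma~\ref{lem:localoptima}, $\sum_jN_j\geq N/2$. For each improvable member $x$, fix a move $z$ with $x+z\in\{0,1\}^n$. With probability at least $1/(Nen^\ell)$, GSEMO picks $x$ and creates $x+z$. This offspring is accepted, because a member dominating it would strongly dominate $x$.

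Every $y$ in the box of $x$ has $c(y)=c(x+z)$ and $\mu(y)>\mu(x)-\delta\geq\mu(x+z)$. So the offspring removes all members $y$ of this box with $v(y)\geq v(x)$. Summed over the improvable members $x$ of box $j$, this gives at least $1+2+\dots+N_j\geq N_j^2/2$ removals. By the Cauchy--Schwarz inequality, the expected number of members removed in one iteration is at least
\[
\frac1{Nen^\ell}\sum_j\frac{N_j^2}2\geq\frac1{Nen^\ell}\cdot\frac{N^2}{8\nu}=\frac NL .
\]
At most one solution is inserted. If $N<2n^\ell$, then $N/L\leq1$. In both cases,
\[
\E\bigl[\,|P_{t+1}|\;\big|\;P_t\bigr]\leq(1-1/L)\,|P_t|+2,
\]
and the claimed inequality follows by induction.

Finally, $L\leq pn^{2\ell}$ since $\ell\geq128$. By Lemma~\ref{lem:rich},
\[
\E[L^2]\leq p^2n^{4\ell_0}+p^2\sum_{j\geq\ell_0}2^{-j^2/16}\,n^{4(j+4)} .
\]
For $j\geq128\log n$ we have $n^{4j}\leq2^{j^2/32}$, so the sum is $O(n^{16})$.
\end{proof}

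We now turn to the runtime. The chains of solutions in the next proof are those of~\cite{NW23}, which build on~\cite{ISNN81}.

\begin{theorem}
\label{thm:runtime}
Consider a $\phi$-perturbed instance with $c(x)=|x|_1$ and any initial population. In expected time $n^{O(\log(n\phi))}$, GSEMO obtains a population that contains optimal solutions of~\eqref{eq:p1} and~\eqref{eq:p2} for all $k$, all $B\geq0$ and all $\alpha\in[1/2,1\mathclose{[}$. The expectation is over the perturbation and the run.
\end{theorem}

\begin{proof}
Condition on the parameters. Almost surely the $\mu_i$ are distinct. Then two items have the same value $\mu_i+\gamma\sigma_i^2$ for at most one $\gamma>0$. These ties split $\mathopen]0,\infty\mathclose[$ into at most $n^2$ open intervals, and on each of them the order of the items is fixed. Each interval defines a chain $1^n=x^n,x^{n-1},\dots,x^0=0^n$, where $x^k$ consists of the first $k$ items.

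For $\gamma$ inside the interval, $x^k$ is the unique minimizer of $\mu+\gamma v$ among the solutions with at least $k$ items. So no other solution dominates it, and once created it stays in the population. By continuity, it is also a minimizer for the end points of the interval.

The chains solve both problems. Let $x^*$ minimize $\hat w$ among the solutions with $k\geq1$ items, and put $\sigma=\sqrt{v(x^*)}$ and $\gamma=K_\alpha/(2\sigma)$. For all $x$,
\[
\hat w(x)\leq\mu(x)+\gamma v(x)+K_\alpha\sigma/2,
\]
with equality for $x=x^*$. Hence the chain element $x^k$ that minimizes $\mu+\gamma v$ satisfies $\hat w(x^k)\leq\hat w(x^*)$.

Call an iteration a success if it increases the largest number of items of a member or inserts a missing chain element. The largest number of items never decreases, so there are at most $n+n^3$ successes. Until all chains are present, some 1-bit flip of some member is a success. Indeed, if $1^n$ is missing, we add an item to a largest member. Otherwise, we create the first missing element of a chain from its predecessor. The success probability is therefore at least $1/(en|P_t|)$.

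Start from any population. It has at most $2^n$ members. By Theorem~\ref{thm:population}, its expected size after $\lceil nL\rceil$ iterations is at most $(2/e)^n+2L\leq3L$. By Jensen's inequality, the expected reciprocal of the size is then at least $1/(3L)$. Thus every phase of $\lceil nL\rceil+1$ iterations that starts with a missing chain element contains a success with probability at least $1/(3enL)$. The expected time is $O(n^5L^2)$, and averaging over the perturbation completes the proof.
\end{proof}

The population grows by at most one per iteration. With the standard initialization, Theorem~\ref{thm:runtime} therefore also gives $\E[\pmax]=n^{O(\log(n\phi))}$ for the maximum population size before all optimal solutions are found.

\section{Matching Lower Bound}
\label{sec:tight}

For the lower bounds, we confine part of the population to a prescribed region of the search space. All objectives are linear, so we cannot simply assign bad values to the other solutions. Instead, we add \emph{guards}, which dominate the offspring that leave the region but cannot enter it themselves. From now on, $n$ is sufficiently large.

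\subsection{Guarded Instances}

The construction takes the following input.
\begin{itemize}
\item Integers $D\geq1$, $s\geq100$ and $1\leq R\leq s$ with $s^{D(D+2)^2}\leq n$.
\item A set $C$ of at most $s$ \emph{core items}. Each has a vector $a_i\in\mathbb Z^D$ with entries of absolute value at most $s^D$. The \emph{position} of $y\subseteq C$ is $a(y)=\sum_{i\in y}a_i$.
\item A finite set $\Pi\subseteq\mathbb Z^D$ of \emph{protected positions}.
\end{itemize}
We call $y\subseteq C$ \emph{exposed} if there is an affine function $\Lambda$ with $\Lambda(a(y))<\Lambda(\pi)$ for all $\pi\in\Pi$.

\paragraph{Items.}
Let $Q=\lceil0.3n\rceil$. A \emph{label} is a triple $(b,\kappa,\tau)\in\mathbb Z^D\times\mathbb Z^3\times\{-2,\dots,2\}$ in which the entries of $b$ have absolute value at most $s^{D+1}$, one entry of $\kappa$ lies in $\{0,\dots,R\}$, and the other two lie in $\{-Q,-Q-1\}$. The label is \emph{safe} if $\tau\neq0$, or $\kappa$ has a positive entry, or $a(y)+b\notin\Pi$ for all $y\subseteq C$. For each safe label we add $R+2$ items carrying it, called \emph{tokens}. Their number is at most
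\[
s^{D(D+2)}\cdot60(R+1)(R+2)\leq s^{D(D+2)+3}\leq n^{2/3}.
\]
The remaining items are \emph{keys}. We split them into three classes and each class into two halves, so that each half has $(1/6-o(1))n$ keys. In each class, the default bit is $1$ on one half and $0$ on the other. A key is \emph{flipped} in $x$ if its bit differs from the default.

Let $k_h(x)$ be the number of flipped keys of class $h$, and let $\beta(x)=k_1(x)+k_2(x)+k_3(x)$. Let $\dist(x)$ be $\beta(x)$ plus the number of tokens in $x$. We call $x$ \emph{plain} if $\dist(x)=0$, and we identify plain solutions with subsets of $C$. A solution with $\dist(x)\leq R$ has $(1/2\pm o(1))n$ items. The \emph{signature} of $x$ is
\[
\sig(x)=\bigl(a(x\cap C),\,(k_1(x),k_2(x),k_3(x)),\,0\bigr)+\sum_{\text{tokens }i\in x}\mathrm{label}(i)\ \in\mathbb Z^{D+4},
\]
and its \emph{cell} is $(|x|_1,\sig(x))$. We call $x$ \emph{protected} if $\sig(x)=(\pi,0,0)$ for some $\pi\in\Pi$.

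\begin{lemma}
\label{lem:cells}
\begin{enumerate}
\item[(a)] Every protected solution is plain.
\item[(b)] If $1\leq\dist(x)\leq R$, or if $x$ is plain and exposed, then the cell of $x$ contains a solution $x'$ with $\beta(x')>R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Without tokens, the signature forces $k_1=k_2=k_3=0$. A solution with exactly one token is not protected because the label is safe. With two or more tokens, the three $\kappa$-coordinates of the signature sum to at most $n-2(2Q-R)<0$.

(b) We modify $x$ in one of three ways. The numbers $Q_1,Q_2\in\{Q,Q+1\}$ are fixed below.
\begin{enumerate}
\item If $x$ has a token $(b,\kappa,\tau)$, write $\tau=\tau'+\tau''$ with $\tau',\tau''\in\{\pm1,\pm2\}$. Replace the token by two unused tokens $(b,\kappa,\tau')$ and $(0,(0,-Q_1,-Q_2),\tau'')$. Both labels are safe, and there are enough copies.
\item If $x$ has no token and $k_h(x)\geq1$, reset the flipped keys of class $h$. Add a token $(0,\kappa,0)$ with $\kappa_h=k_h(x)$ whose other two entries are $-Q_1$ and $-Q_2$. This label is safe.
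\item If $x$ is plain and exposed by $\Lambda$, choose $y^*\subseteq C$ maximizing $\Lambda(a(y^*))$ and put $b=a(x)-a(y^*)$. Replace the core items of $x$ by $y^*$ and add a token $(b,(0,-Q_1,-Q_2),0)$. This label is safe because $\Lambda(a(y)+b)\leq\Lambda(a(x))$ for all $y\subseteq C$.
\end{enumerate}
In each case, the signature changes only by $-Q_1$ and $-Q_2$ in the coordinates of two classes. We restore it by flipping $Q_1$ and $Q_2$ further keys in these classes.

Before these flips, the number of items has changed by some $\zeta$ with $|\zeta|\leq s+1$, which does not depend on $Q_1,Q_2$. Choose $Q_1+Q_2\equiv\zeta\pmod 2$, and let exactly $(Q_1+Q_2+\zeta)/2$ of the flips go from $1$ to $0$. This restores the number of items. It can be done with $(0.15+o(1))n$ keys from each of the four halves concerned, and these are available. The result has $\beta(x')\geq2Q>R$.
\end{proof}

\paragraph{Weights.}
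Both $\sig$ and $\beta$ are affine functions of $x$. Let $\Delta_i\in\mathbb Z^{D+4}$ and $\beta_i\in\{-1,0,1\}$ be their coefficients of $x_i$. Put $m_j=s^{(D+2)^2}$ for $j\leq D$ and $m_j=n^2$ for the last four coordinates. Then $\sum_i|\Delta_{i,j}|<m_j$ for all $j$, and $\prod_jm_j\leq n^9$. Hence there are at most $n^9$ signatures. The linear map
\[
\psi(z)=z_1+m_1z_2+m_1m_2z_3+\cdots
\]
is injective on them, and $|\psi(\Delta_i)|\leq n^9$. We define
\[
\mu_i=n^{12}+4n\psi(\Delta_i)-3\beta_i+\xi_i,\qquad
\sigma_i^2=n^{12}-4n\psi(\Delta_i)-3\beta_i+\xi_i',
\]
where all $\xi_i,\xi_i'$ are independent and uniform in $[-1/n,1/n]$. With $U=2n^{12}$, this instance is $n^{13}$-perturbed. Its variances are perturbed to the same extent.

Consider the difference of two solutions in $\mu$ or in $v$. The noise contributes at most $1$ to it, and the $\beta$-terms at most $3n$. The $\psi$-terms contribute at most $4n^{11}$, and at least $4n$ if the signatures differ, with opposite signs in $\mu$ and $v$. In particular, a solution with more items has a larger value of $\mu$. This gives three properties.
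\begin{enumerate}
\item[(P1)] Solutions in different cells are incomparable.
\item[(P2)] Within a cell, a solution with larger $\beta$ strongly dominates one with smaller $\beta$.
\item[(P3)] For plain solutions in the same cell, $\mu$ and $v$ differ only by the noise.
\end{enumerate}

\paragraph{Guards.}
Consider the cells whose solutions have at least $n/3$ items and which contain a solution with $\beta>R$. From each of them, choose one solution of maximal $\beta$. These solutions form the set $\mathcal G$ of guards. It has at most $n^{10}$ elements and does not depend on the noise.

\begin{lemma}
\label{lem:guards}
Let $X$ be a non-empty set of pairwise incomparable protected solutions. Then $X\cup\mathcal G$ is pairwise incomparable. Start GSEMO or SEMO from it. As long as no mutation flips more than $R$ bits, an accepted offspring is plain iff its parent is plain, and no exposed plain offspring is accepted. Moreover, a protected solution can only be dominated by a plain solution of the same cell.
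\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cells}(a), no guard is protected. The first and the last claim follow from this, Lemma~\ref{lem:cells}(a) and (P1).

By (P1) and (P2), the population always contains a solution of maximal $\beta$ from the cell of each guard. By Lemma~\ref{lem:cells}(b) and (P2), every offspring with $1\leq\dist\leq R$ and every exposed plain offspring is therefore rejected. So all members are plain or have $\dist>R$. An offspring of a plain parent has $\dist\leq R$, and an offspring of any other member has $\dist\geq1$.
\end{proof}

\subsection{A Large Stable Population}

The proof of Theorem~\ref{thm:runtime} loses a factor $n^{O(\log n)}$ both in the number of solutions that are not improvable and in the probability of a move. We now show that both losses occur in one instance.

\begin{theorem}
\label{thm:tight}
Let $c(x)=|x|_1$. There are an $n^{13}$-perturbed instance and an initial population of size $n^{\Theta(\log n)}$, depending on the realized parameters, such that with probability $1-o(1)$ GSEMO needs $n^{\Omega(\log n)}$ iterations to obtain any solution with at most $n/4$ items. In particular, it needs this time to solve~\eqref{eq:p1} for any $k\leq n/4$ and any $\alpha$.
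\end{theorem}

\begin{proof}
Let $D=1$, $s=\lfloor n^{1/9}\rfloor$, $R=\lceil\log^2n\rceil$, $d=\lfloor\log_9s\rfloor$ and $m=\lfloor s/d\rfloor$. There are at most $2^d\binom{2d}d\leq8^d$ vectors $z\in\mathbb Z^d$ with $\|z\|_1\leq d$. If $\omega_1,\dots,\omega_d$ are chosen uniformly from $\{1,\dots,9^d\}$, then each non-zero $z$ satisfies $\sum_jz_j\omega_j=0$ with probability at most $9^{-d}$. So we can fix values $\omega_j\leq s$ such that
\begin{equation}
\textstyle\sum_jz_j\omega_j\neq0\qquad\text{whenever } 0<\|z\|_1\leq d .
\label{eq:norelation}
\end{equation}

The core has $d$ types of $m$ items each, and $a_i=\omega_j$ for the items of type $j$. The \emph{profile} of $y\subseteq C$ lists how many items of each type it contains. The profile determines $(|y|,a(y))$, and this pair takes at most $(s+1)(s^2+1)\leq n$ values. Hence some value is shared by a set $\mathcal K$ of at least $m^d/n$ profiles. Let $\Pi$ consist of their common position. Since $D=1$, every $y$ with another position is exposed.

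\emph{The initial population.} Put $g_i=\xi_i+\xi_i'$ and $h_i=\xi_i-\xi_i'$, and write $g(y)$ and $h(y)$ for the sums over $y\subseteq C$. With probability $1-O(s^2/n^2)$, the $g_i$ of the core items differ pairwise by more than $n^{-3}$ and satisfy $|g_i|\leq2/n-n^{-3}$. Condition on such values. The $h_i$ of the core items are then independent and uniform on intervals of length at least $2n^{-3}$.

For each profile in $\mathcal K$, take the plain solution that uses the items with the smallest $g_i$ of each type. These solutions are protected, lie in one cell, and have $|g(y)|\leq1/2$. Let $N=\lfloor m^{d/4}\rfloor=n^{\Theta(\log n)}$ and $\eta=N^{-2}n^{-4}$. Some interval of length $\eta$ contains the $g$-values of at least $\eta m^d/n\geq N$ of these solutions. Let $X$ consist of $N$ of them. This choice depends only on the $g_i$.

By (P3), two distinct $y,y'\in X$ are comparable only if
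\[
|h(y)-h(y')|\leq|g(y)-g(y')|\leq\eta .
\]
This has probability at most $\eta n^3$. So $X$ is pairwise incomparable with probability at least $1-1/n$. We start from $X\cup\mathcal G$.

\emph{The run.} Consider the first $T=\lfloor N/n^{11}\rfloor$ iterations. The probability that one of the mutations flips more than $R$ bits, or more than $d$ core bits, is at most $T(1/R!+(s/n)^d)=o(1)$. We claim that, until this happens or a guard is picked as parent, $X$ stays in the population and every member outside $\mathcal G$ is plain and has the profile of an element of $X$.

Indeed, by Lemma~\ref{lem:guards} an accepted offspring of such a member is plain and has the position of its parent. By~\eqref{eq:norelation}, it has the same profile. Either it equals the element of $X$ with this profile, or its $g$-value exceeds that of this element by more than $n^{-3}>\eta$. In the second case, its $g$-value exceeds those of all elements of $X$, so by (P3) it dominates none of them. This proves the claim.

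While the claim applies, a guard is picked with probability at most $n^{10}/N$ per iteration, and hence at most $1/n$ in total. Thus, with probability $1-o(1)$, all members have at least $n/3$ items during the first $T=n^{\Omega(\log n)}$ iterations.
\end{proof}

\section{Lower Bounds for Initial Populations of Polynomial Size}
\label{sec:growth}

In Theorem~\ref{thm:tight}, the large population is handed to the algorithm. We now show that the algorithm can build one itself. The initial population consists of the guards and one further solution, which is the only member that depends on the noise.

The core is a directed graph, and the plain members will be paths in it. The additional solution closes all edges except a few, whose noise adds up to prescribed values with very high precision. Tuning sums of random weights in this way goes back to Lueker~\cite{Lueker98}. Michel and Scott~\cite{MS24} used it for a smoothed lower bound on local search.

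\paragraph{The graph.}
Let $A\geq2$, $J\geq3$ and $r\geq1$ be integers, and let $M=A^4J^5$. The graph has junctions $u_0,\dots,u_J$. In \emph{stage} $j$, there are $A$ internally disjoint \emph{routes} from $u_{j-1}$ to $u_j$. A route is a series of $J$ \emph{bundles}. A bundle from $u$ to $u'$ consists of $M$ \emph{links} $u\to w\to u'$, each with its own midpoint $w$. Each link also has its own \emph{return path} of $r+1$ edges from $w$ to $u$. The inner vertices of return paths are \emph{auxiliary}, and all other vertices are \emph{main}.

The graph has $s=A^5J^7(r+3)$ edges and at most $s$ vertices, which we identify with numbers in $\{1,\dots,s\}$. The edges are the core items. Let $D=4r$ and $\Gamma(u)=(u,u^2,\dots,u^D)$. The edge $(u,u')$ receives the vector $\Gamma(u')-\Gamma(u)$, and
\[
\Pi=\{\Gamma(u)-\Gamma(u_0)\mid u\text{ is a main vertex}\}.
\]
The construction of Section~\ref{sec:tight} applies if $R\leq s$ and $s^{144r^3}\leq n$.

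In each bundle we declare one link \emph{open} and the others \emph{closed}. Let $y^0$ consist of the first edge and the return path of every closed link. It is a union of cycles, so $a(y^0)=0$. A plain solution is \emph{legal} if it is the union of $y^0$ and a possibly empty path that starts in $u_0$ and uses only the two edges of open links. Legal solutions are protected. The next lemma uses Gale's argument for the neighborliness of the moment curve~\cite{Gale63}.

\begin{lemma}
\label{lem:legal}
If $y$ is legal and $y'\subseteq C$ differs from $y$ in at most $r$ edges, then $y'$ is legal or exposed.
\end{lemma}

\begin{proof}
Let the excess $\partial(u)$ be the in-degree minus the out-degree of $u$ in $y'$, plus $1$ if $u=u_0$. Then
\[
\sum_u\partial(u)=1\qquad\text{and}\qquad a(y')=\sum_u\partial(u)\bigl(\Gamma(u)-\Gamma(u_0)\bigr).
\]
For $y$, only the end of the path has non-zero excess. So for $y'$, at most $2r+1$ vertices have non-zero excess.

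For every polynomial $q$ of degree at most $D$, there is an affine function $\Lambda$ with $\Lambda(\Gamma(u)-\Gamma(u_0))=q(u)$ for all $u$. It satisfies $\Lambda(a(y'))=\sum_u\partial(u)q(u)$. Hence $y'$ is exposed if this sum is negative and $q\geq0$ on all main vertices.

If $\partial(w)<0$ for some $w$, take $q(z)=\prod_u(z-u)^2$, where $u$ ranges over the other vertices of non-zero excess. Otherwise, one vertex $w$ has excess $1$ and all others have excess $0$. If $w$ is auxiliary, take $q(z)=(z-w)^2-1$. In both cases $y'$ is exposed.

It remains to consider a main vertex $w$. All auxiliary vertices then have excess $0$, so each return path lies entirely inside or entirely outside $y'$. As it has $r+1$ edges, its status is the same as in $y$. At the midpoint of a closed link, the return path contributes $-1$ to the excess. Since no excess is negative, $y'$ contains the first edge of this link and not the second. Thus $y'$ consists of $y^0$ and edges of open links. The latter form a unit flow from $u_0$ to $w$ in an acyclic graph, which is a path.
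\end{proof}

\begin{lemma}
\label{lem:tuning}
If $J$ is sufficiently large, then with probability at least $1-17/J$ the open links can be chosen such that the legal solutions are pairwise incomparable.
\end{lemma}

\begin{proof}
Multiply the noise by $n$, so that each edge carries a uniform vector from $[-1,1]^2$. Let $\varepsilon=A^{-J}/(4J)$. Consider route $h\in\{1,\dots,A\}$ of stage $j$, and let $\theta=hA^{-j}\leq1$. A choice of one link in each bundle of this route is \emph{good} if the noise of its $2J$ edges sums to $(\theta,-\theta)$ up to an error of $\varepsilon$ in each coordinate. Let $Z$ be the number of good choices among all $M^J$ choices.

The sum of $2J$ uniform variables on $[-1,1]$ has a symmetric unimodal density on $[-2J,2J]$. By the central limit theorem, the sum exceeds $2$ with probability at least $1/4$ for large $J$. So the density is at least $1/(8J)$ on $[-2,2]$. A fixed choice is therefore good with probability $p_0\geq(\varepsilon/(4J))^2$, and
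\[
\E[Z]\geq M^J/(16J^2A^J)^2\geq M .
\]
Two choices without a common link are independent. At most a fraction $J/M$ of all pairs of choices share a link. If two choices are distinct, the second has an edge that is not in the first. Conditioning on all other edges shows that both are good with probability at most $p_0\varepsilon^2\leq16J^2p_0^2$. By Chebyshev's inequality,
\[
\Pr(Z=0)\leq\frac1{\E[Z]}+\frac{16J^3}M\leq\frac{17J^3}M .
\]
There are $AJ$ routes, so all of them have a good choice with probability at least $1-17/J$. We open the links of one good choice per route.

By (P1), it suffices to compare distinct legal solutions whose paths end in the same vertex. They differ only in the routes $h_j$ and $h_j'$ taken in the completed stages. The number $\Theta=\sum_j(h_j-h_j')A^{-j}$ is a multiple of $A^{-J}$. It is non-zero because $|h_j-h_j'|<A$. The noise of the two solutions differs by $(\Theta,-\Theta)$ up to an error of $2J\varepsilon=A^{-J}/2$ in each coordinate. By (P3), they are incomparable.
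\end{proof}

Choose the open links in this way and start from $\{y^0\}\cup\mathcal G$. By induction, Lemmas~\ref{lem:guards} and~\ref{lem:legal} give the following property.
\begin{enumerate}
\item[(P4)] As long as no mutation flips more than $R$ bits or more than $r$ core bits, all plain members are legal. Consequently, every legal offspring is accepted, and no legal solution leaves the population.
\end{enumerate}

\begin{theorem}
\label{thm:growth}
Let $c(x)=|x|_1$. There are an $n^{13}$-perturbed instance and an initial population of at most $n^{10}+1$ solutions, one of which depends on the realized parameters, such that the following holds for both GSEMO and SEMO with probability $1-o(1)$. The population gains at least $n^{(\log n)^{1/8}}$ members before any solution with at most $n/4$ items is created. In particular, solving~\eqref{eq:p1} for any $k\leq n/4$ and any $\alpha$ takes at least this many iterations.
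\end{theorem}

\begin{proof}
Let $\lambda=\log n$ and choose
\[
A=2^{\lceil\lambda^{0.6}\rceil},\qquad J=\lceil4\lambda^{0.525}\rceil,\qquad r=\lceil3\lambda^{1/8}\rceil,\qquad R=\lceil\lambda^2\rceil .
\]
Then $R\leq s$ and $144r^3\log s=O(\lambda^{0.975})\leq\lambda$, so the construction applies. We condition on noise for which Lemma~\ref{lem:tuning} succeeds. Put $N=\lfloor A^{J/2}\rfloor=2^{(2+o(1))\lambda^{9/8}}$.

We run the algorithm in continuous time. Each pair of a search point and a set of bits has an independent Poisson clock, whose rate is the probability that mutation flips exactly this set. The clock runs only while the search point is in the population. When it rings, the corresponding iteration is carried out. Every member then becomes a parent at rate $1$, so the sequence of populations has the correct distribution. Let $\vartheta=n/100$. We show that each of four events has probability $1-o(1)$.

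\emph{(i) None of the first $nN$ mutations flips more than $R$ bits or more than $r$ core bits.} The failure probability is at most $nN(1/R!+(s/n)^r)$. This is $o(1)$ since $(s/n)^r\leq2^{-(3-o(1))\lambda^{9/8}}$.

\emph{(ii) Before time $\vartheta$, fewer than $nN$ iterations start with a population of size less than $N$.} The number of these iterations is stochastically dominated by a Poisson variable with mean $nN/100$.

\emph{(iii) At least $N$ legal solutions are fast, in the following sense.} For a legal $y\neq y^0$, remove the last edge of its path and consider the clock of the resulting solution that flips just this edge. Let $W_y$ be the running time of this clock until its first ring. The $W_y$ are independent and exponentially distributed with rate at least $1/(en)$. Call $y$ \emph{fast} if $W_{y'}\leq\vartheta/(2J^2)$ for all legal $y'$ given by a non-empty initial segment of its path. Each of these inequalities holds with probability at least $1/(1200J^2)$.

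A fast solution ending in $u_{j-1}$ has $A$ extensions to $u_j$. All extensions of such solutions are fast independently, each with probability at least $(1200J^2)^{-2J}\geq2/\sqrt A$. By Chernoff bounds, the number of fast solutions grows by a factor of at least $\sqrt A$ in every stage, except with probability $Je^{-\sqrt A/4}=o(1)$.

\emph{(iv) No solution with at most $n/4$ items is created up to time $\vartheta$.} Let $\Phi$ be the sum of $2^{-|x|_1}$ over the initial population and all offspring created so far. An offspring $y$ of $x$ satisfies $\E[2^{-|y|_1}]\leq e\,2^{-|x|_1}$ for both mutation operators. So $\E[\Phi]$ grows at rate at most $e\,\E[\Phi]$. All initial solutions have at least $n/3$ items. At time $\vartheta$ we therefore have
\[
\E[\Phi]\leq e^{e\vartheta}(n^{10}+1)\,2^{-n/3}=o(2^{-n/4}),
\]
and Markov's inequality applies.

Assume that all four events occur, and suppose that the population has fewer than $N$ members throughout $[0,\vartheta]$. By (i) and (ii), property (P4) applies during this time. A legal path has at most $2J^2$ edges, so all fast solutions are present at time $\vartheta$. This contradicts (iii). Hence the population reaches size $N$ by time $\vartheta$. The theorem follows from (iv) and $N-n^{10}-1\geq2^{\lambda^{9/8}}=n^{\lambda^{1/8}}$.
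\end{proof}

For GSEMO, the number $r$ had to grow with the population, since a long mutation can bypass the guards. For SEMO, $r=1$ suffices at all times. This separates the two algorithms.

\begin{theorem}
\label{thm:semo}
Let $c(x)=|x|_1$. There are an $n^{13}$-perturbed instance and an initial population of at most $n^{10}+1$ solutions, one of which depends on the realized parameters, such that with probability $1-o(1)$ the population of SEMO has size $2^{n^{\Omega(1)}}$ from some iteration on. For the same instance and initial population, GSEMO has expected population size $n^{O(\log n)}$ in every iteration.
\end{theorem}

\begin{proof}
Choose $r=R=1$, $A=2$ and $J=\lfloor n^{1/1100}\rfloor$. Then $s=128J^7$ and $s^{144}\leq n$. Lemma~\ref{lem:tuning} succeeds with probability $1-o(1)$, and then (P4) applies to SEMO forever. Every legal solution other than $y^0$ arises from a shorter one by a 1-bit flip. Almost surely, all legal solutions are therefore eventually created, and they stay. Exactly $2^J$ of them end in $u_J$. The statement on GSEMO follows from Theorem~\ref{thm:population}.
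\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We analyzed the population of GSEMO on the 3-objective formulation of chance constrained problems with perturbed expected weights. For a linear third objective with polynomially bounded integer coefficients and polynomial $\phi$, standard bit mutation keeps the expected population size quasi-polynomial. For the cardinality constraint, this gives a quasi-polynomial runtime bound without the factor $\pmax$. Over worst-case initial populations and for $\phi=n^{13}$, the runtime is $n^{\Theta(\log n)}$. We also showed that a small Pareto front does not imply a small population, even when the population is initially small, and that multi-bit flips are needed for our bound on its size.

All our lower bounds use initial populations chosen with knowledge of the perturbation. It remains open whether GSEMO has polynomial smoothed runtime from a single random solution. By Theorem~\ref{thm:growth}, a proof would have to use more about the start than the size of the population. Our results also do not cover non-linear constraint functions such as that of the dominating set problem.

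\end{document}
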